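# The Bethe-Hessian Beyond Finite Variance: Two-Class Community Detection in Sparse Heterogeneous Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dall'Amico, Couillet and Tremblay proposed to cluster a sparse graph with a null vector of the Bethe-Hessian $H_r=(r^2-1)I+D-rA$, tuning $r$ until the second smallest eigenvalue vanishes. They argued heuristically that this method withstands degree heterogeneity. We prove that, in the symmetric assortative two-class degree-corrected block model, it works for every weight distribution with finite mean, under the Kesten–Stigum condition. When the weights have infinite variance that condition is void, and the method detects the classes at every mean degree and every $c_{\rm in}>c_{\rm out}>0$. The tuned parameter converges to $\zeta=(c_{\rm in}+c_{\rm out})/(c_{\rm in}-c_{\rm out})$, whatever the weight distribution. The null vector, suitably scaled, converges locally to the best linear estimate of a label from the labels at infinity. This determines the limiting overlap of sign-based clustering.

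## 1 Introduction

Spectral community detection in graphs of bounded mean degree relies on two related matrices: the non-backtracking matrix $B$ [2] and the Bethe-Hessian [3]

$$H_r=(r^2-1)I+D-rA. \tag{1}$$

Here $A$ is the adjacency matrix and $D$ the diagonal matrix of degrees. By the Ihara–Bass formula, a number $r>1$ is an eigenvalue of $B$ exactly when $H_r$ is singular. In the degree-corrected stochastic block model (DC-SBM) [4], with mean degree $c$ and node weights of second moment $\Phi$, the classical choice is $r=\sqrt{c\Phi}$. This is the radius of the bulk of $B$.

Dall'Amico, Couillet and Tremblay [1], motivated by power-law networks, proposed a smaller value $r=\zeta$. They predicted that $\zeta$ is a real eigenvalue of $B$ inside the bulk, that it is located by a sign change of the second eigenvalue of $H_r$, and that the corresponding null vector is not distorted by the degrees. Notably, $\zeta$ does not involve $\Phi$. It remains meaningful for power laws with exponent in $(2,3]$, where $\Phi=\infty$ and the classical choice does not exist.

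The published theory does not reach this proposal. The eigenvalues of $B$ outside the bulk are known for bounded weights [5, 6]. In the block model without degree correction, Stephan and Zhu [7] and Dong and McKenzie [8, 9] counted the negative outliers of $H_{\sqrt c}$ and proved that their eigenvectors are informative. Coste and Zhu [10] found the inner eigenvalue when the degrees are much larger than $\log n$. We know of no published guarantee for $H_\zeta$ at constant degree, and of none for any Bethe-Hessian method under infinite variance.

This article proves that the method of [1] needs nothing beyond a finite mean. For two symmetric assortative classes with $c\Phi>\zeta^2$, including $\Phi=\infty$, we show that:

a) the first zero in $(1,\infty)$ of the second eigenvalue of $H_r$ converges to $\zeta$;

b) the real eigenvalues of $B$ in any fixed interval $(1,r_1]$, with $r_1<\sqrt{c\Phi}$, accumulate nowhere else;

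c) the null vector converges locally to the linear estimator of Evans, Kenyon, Peres and Schulman [11], and its signs have an explicit positive overlap with the classes.

There are two obstacles. The spectrum of $H_\zeta$ has no uniform gap above zero, so an approximate null vector need not be close to a true one. Moreover, heavy hubs form dense subgraphs, so even small parts of the graph are far from trees. We replace the gap by a Hardy inequality that holds on all small sets. We then show that the null vector must be a local function of the labeled graph, and classify such functions on the limiting tree.

Section 2 states the results. Section 3 derives the main theorem from three propositions, which are proved in the supplementary material.

## 2 Model and Main Results

### 2.1 Model setting

The labels $\sigma_1,\dots,\sigma_n$ are independent uniform signs. The weights $\theta_1,\dots,\theta_n$ are i.i.d., positive and independent of the labels, with

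$$\mathbb E\theta=1,\qquad \Phi=\mathbb E\theta^2\in[1,\infty].$$

Fix $c_{\rm in}>c_{\rm out}>0$. Let $C_{\sigma\sigma'}$ equal $c_{\rm in}$ if $\sigma=\sigma'$ and $c_{\rm out}$ otherwise. The edges of the graph $\mathcal G$ are drawn independently with

$$\mathbb P(A_{ij}=1\mid\sigma,\theta)=\min\{1,\ \theta_i\theta_jC_{\sigma_i\sigma_j}/n\}. \tag{2}$$

Put $c=(c_{\rm in}+c_{\rm out})/2$ and $\zeta=(c_{\rm in}+c_{\rm out})/(c_{\rm in}-c_{\rm out})$. All parameters are fixed as $n\to\infty$, and we assume throughout that

$$c\Phi>\zeta^2. \tag{3}$$

This is the condition $\alpha>\alpha_c$ of [1]. Under a tail assumption on the weights it is necessary for detection [12]. It always holds when $\Phi=\infty$. We write "w.h.p." for "with probability tending to one".

The graph, marked by its labels and weights, converges locally in probability to the following tree $T$. The root $o$ has a uniform label and a weight distributed as $\theta$. A node of weight $\theta$ has $\mathrm{Poisson}(c\theta)$ children, with independent size-biased weights. Each child copies its parent's label with probability $1/\zeta$, and otherwise receives a fresh uniform label. In addition, $\mathcal G$ has $(c/2+o(1))n$ edges and its second largest component has $o(n)$ nodes, in probability. See [13, 14] for these facts.

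We write $d_v$ for the degree of $v$ and $|v|$ for its generation. The symbols $\mathbb E_\sigma,\mathbb P_\sigma$ refer to the labels alone, so $\mathbb E_\sigma[\sigma_u\sigma_v]=\zeta^{-\mathrm{dist}(u,v)}$. The *branch* $T_{u\to v}$ is the component of $u$ after the edge $uv$ is removed. Its law $\mathbb P^*$ is that of $T$ with a size-biased root weight.

### 2.2 Informative eigenvector of $H_r$

On any locally finite graph, let $j$ be the largest solution in $[0,1]$ of

$$j_{u\to v}=J_r(\kappa_{u\to v}),\qquad \kappa_{u\to v}=\sum_{w\sim u,\,w\ne v}j_{w\to u},\qquad J_r(t)=\frac{t}{r^2+t}. \tag{4}$$

It is obtained by iterating from $j\equiv1$. It dominates every subsolution and increases when edges are added. Put

$$\kappa_v=\sum_{u\sim v}j_{u\to v},\qquad g_{u\to v}=\frac{r}{r^2+\kappa_{u\to v}}=\frac{1-j_{u\to v}}r .$$

On $T$, the number $\kappa_o$ is the conductance from the root to infinity when the edges between generations $k$ and $k+1$ have resistance $r^{2k}$. An infinite branch has branching number $c\Phi$. By Lyons' theorem [15], for $r^2<c\Phi$ we therefore have $j_{u\to v}>0$ exactly when $T_{u\to v}$ is infinite.

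If $r>1$ and $H_rx=0$, direct substitution shows that the fields $h_{u\to v}=x_u-g_{u\to v}x_v$ satisfy

$$h_{u\to v}=g_{u\to v}\sum_{w\sim u,\,w\neq v}h_{w\to u},\qquad x_v=\frac{r\sum_{u\sim v}h_{u\to v}}{r^2-1+\kappa_v}. \tag{5}$$

Define $X_v$ as the orthogonal projection of $\sigma_v$, in $L^2(\mathbb P_\sigma)$, onto $\bigcap_k\overline{\rm span}\{\sigma_w:|w|\ge k\}$. This space does not depend on the root.

**Lemma 1.** *We have $H_\zeta X=0$ on $T$ and, with $\kappa_o$ computed at $r=\zeta$,*

$$\mathbb E_\sigma[\sigma_oX_o]=\mathbb E_\sigma[X_o^2]=\frac{\kappa_o}{\zeta^2-1+\kappa_o}. \tag{6}$$

*Proof.* The covariance of the labels gives $\mathbb E_\sigma[(H_\zeta\sigma)_v\,\sigma_w]=(\zeta^2-1)1_{v=w}$. Hence $H_\zeta X=0$.

Let $X^{(k)}$ equal $\sigma$ on generation $k$ and solve $H_\zeta X^{(k)}=0$ on earlier generations. Then $\sigma_o-X_o^{(k)}$ is a combination of the $(H_\zeta\sigma)_v$ with $|v|<k$. So $X^{(k)}_o$ is the projection of $\sigma_o$ onto the $k$-th span, and it converges to $X_o$.

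The field $X^{(k)}$ is computed by (4) and (5) from the boundary values $(j,h)=(1,\sigma_w)$. Induction gives $\mathbb E_\sigma[\sigma_uh_{u\to v}]=j_{u\to v}$, and (6) follows. ∎

Let $\nu_2(r)$ be the second smallest eigenvalue of $H_r$ on $\mathcal G$. Following the second estimation method of [1], set

$$\hat\zeta=\min\{r>1:\ \nu_2(r)=0\}.$$

**Theorem 1.** *Consider the two-class model (2), with any weight distribution of mean one, and assume (3).*

*(i) W.h.p. $\hat\zeta$ exists, and $\hat\zeta\to\zeta$ in probability.*

*(ii) For all fixed $r_1<\sqrt{c\Phi}$ and $\varepsilon>0$, w.h.p. every real eigenvalue of $B$ in $(1,r_1]$ lies within $\varepsilon$ of $\zeta$.*

*(iii) W.h.p. the kernel of $H_{\hat\zeta}$ is one-dimensional. It is spanned by a vector $x$ whose scale and sign can be chosen so that $(\mathcal G,\sigma,\theta,x)$ converges locally in probability to $(T,\sigma,\theta,X)$.*

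**Remark 1 (Scale-free graphs).** If $\Phi=\infty$, the theorem applies for every $c>0$, and $r_1$ may be any constant. Computing $\hat\zeta$ and $x$ requires no knowledge of the parameters and no trimming of hubs.

### 2.3 Performance analysis

As in the symmetric setting of [1], let $\hat\sigma_i=\operatorname{sign}(x_i)$. Zero entries are decided by fair coins. The overlap is ${\rm Ov}=|n^{-1}\sum_i\sigma_i\hat\sigma_i|$.

**Theorem 2.** *Under the assumptions of Theorem 1,*

$${\rm Ov}\ \longrightarrow\ \mathbb E[\sigma_o\operatorname{sign}X_o]\ >0\qquad\text{in probability}. \tag{7}$$

*Moreover, $\mathbb P_\sigma(\sigma_oX_o\le0)\le(\zeta^2-1)/(\zeta^2-1+\kappa_o)$.*

*Proof.* The last bound is Cantelli's inequality applied to (6).

For $r>1$ the matrix $H_r$ is positive definite on a finite tree, so $x$ vanishes on tree components. The convergence in (7) therefore follows from Theorem 1 once we know that $X_o\ne0$ almost surely on infinite trees.

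Iterating (5) gives $X_o=\sum_{|w|=k}a_wh_w$, where $h_w$ is the field from $w$ to its parent. The coefficients $a_w>0$ do not depend on the labels. By the proof of Lemma 1, $h_w$ is a function of the branch at $w$, odd in its labels. If $w$ received a fresh label, flipping its whole branch preserves the law and negates $h_w$. On survival, the number of such $w$ with $h_w\neq0$ tends to infinity in probability. The Littlewood–Offord bound gives the claim.

For positivity, condition on the unlabeled tree and on which edges of the first $k$ generations copy. The variable $X_o$ is odd in the labels and is a limit of nonnegative combinations of them. The monotone coupling of $\sigma_o=\pm1$ shows that the conditional mean of $\sigma_o\operatorname{sign}X_o$ is nonnegative. If all these edges copy, then $\sigma_oX_o$ has conditional mean $\zeta^k\,\mathbb E_\sigma[\sigma_oX_o]$ and conditional variance $\sum a_w^2\operatorname{Var}_\sigma(h_w\mid\sigma_w)\le\mathbb E_\sigma X_o^2\le1$. On an infinite tree, Chebyshev's inequality gives strict positivity for large $k$. ∎

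**Remark 2 (The effect of the degrees).** The heuristic overlap formula of [1] assumes Gaussian entries whose mean does not depend on the degree. By (6), the mean does depend on the degree, since $\kappa_o$ is a sum of $d_o$ independent terms. However, $\mathbb E_\sigma X_o^2\le1$ at every node, and the mean square of $X_o-\sigma_o$ given $d_o=d$ is $O(1/d)$. In the limit, entries at hubs approach $\pm1$ instead of growing with the degree.

## 3 Locating $\zeta$ and its eigenvector

A *factor* is a measurable function of the marked rooted tree, evaluated at each node or directed edge. We use the mass transport principle for local limits [16] freely. We write $H_r[x]=x^{\mathsf T}H_rx$, and $K$ denotes a constant that may change between occurrences. Fix $\zeta<r_1<r_2<\sqrt{c\Phi}$.

### 3.1 Vectors with small support

Let $j',\kappa'$ be the quantities (4) at $r=r_2$. Put $\omega_v=\min_{u\sim v}\kappa'_{v\to u}$, with $\omega_v=0$ at isolated nodes. Given $\eta>0$, call $v$ an *anchor* if $\omega_v>\eta d_v$. A *hole* is a connected component of the remaining nodes, and its *volume* is the sum of their degrees. Define

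$$Q[x]=\sum_{uv\text{ incident to an anchor}}(x_u^2+x_v^2)=\sum_vq_vx_v^2. \tag{8}$$

Thus $q_v=d_v$ at anchors.

**Proposition 1 (Hardy inequality).** *There are $\eta,\varepsilon_0>0$ with the following properties.*

*(a) If finite graphs converge locally to $T$, their anchors converge jointly to those of $T$. On $T$, the volume of the hole containing the root has finite moments of all orders.*

*(b) For all $r\in[1,r_1]$,*

$$H_r[x]\ge\varepsilon_0Q[x]. \tag{9}$$

*This holds for every finitely supported $x$ on $T$, and w.h.p. for every $x$ on $\mathcal G$ with at most $\varepsilon_0n$ nonzero entries. In the latter case $H_r[x]>0$ if $r>1$ and $x\ne0$.*

### 3.2 Vectors uncorrelated with local functions

Call a symmetric matrix $P$ on $T$ *admissible* if it is a factor of the unmarked tree, has bounded entries, and is supported on the diagonal and the edges, at nodes of degree at most some constant.

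**Proposition 2.** *Let $\mathcal A_n$ be events with probabilities bounded away from zero along a subsequence. One can choose realizations $\mathcal G_n\in\mathcal A_n$, converging locally to $T$, with the following property.*

*Let $(T,x)$ be a subsequential local limit of $(\mathcal G_n,x_n)$, for arbitrary vectors $x_n$. Let $y$ be a square-integrable function of $(T,x)$ with $\mathbb E[y_o\mid T]=0$, where $T$ includes its marks. Then $\mathbb E[y_o(Py)_o]\ge0$ for every admissible $P\succeq0$.*

### 3.3 Null vectors on the tree

**Proposition 3.** *Let $1\le r<\sqrt{c\Phi}$. Let $x$ be a factor that vanishes on finite trees, solves $H_rx=0$, and has $\mathbb E[d_o|x_o|^p]<\infty$ for all $p\in[1,2)$. If $r=\zeta$, then $x$ is a deterministic multiple of $X$. If $r=1$, then $x$ equals a deterministic constant on infinite trees. Otherwise $x=0$.*

### 3.4 Proof of Theorem 1

Take realizations $\mathcal G_n$ as in Proposition 2 that also satisfy Proposition 1(b). Let $x_n\ne0$ solve $H_{r_n}x_n=0$, with $r_n\in(1,r_1]$ and $r_n\to r$. Steps 1 to 3 show that $r=\zeta$ and that, after scaling, every subsequential limit of $x_n$ is $\pm X$.

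**Step 1: there is a nonzero limit.** If $Q[x_n]=0$, the restriction of $x_n$ to each hole has zero energy. Holes have $o(n)$ nodes by Proposition 1(a), so part (b) gives $x_n=0$. We may therefore normalize $Q[x_n]=n$.

For any function $\chi$ on the nodes, the equation $H_rx=0$ implies

$$H_r[\chi x]=r\sum_{\text{edges }uv}x_ux_v(\chi_u-\chi_v)^2. \tag{10}$$

Let $\mathrm{dist}_Q$ be the distance in which edges incident to an anchor have length one and other edges have length zero. Its balls in $T$ are finite.

Given sets $S_n$ of $o(n)$ nodes and a fixed $L$, take $\chi=(1-\mathrm{dist}_Q(\cdot,S_n)/L)_+$. By local convergence, $\chi$ is supported on $o(n)$ nodes. Then (9) and (10) give

$$\varepsilon_0\sum_{v\in S_n}q_vx_{n,v}^2\le H_{r_n}[\chi x_n]\le r_1n/L^2 .$$

Since $L$ is arbitrary, the values $q_vx_{n,v}^2$ are uniformly integrable.

Consider a finite hole whose neighborhood is a tree. For each adjacent anchor $a$, the function $r^{-\mathrm{dist}(\cdot,a)}$ is a positive solution on the hole. Comparison gives, for any solution $x$ and any $v$ in the hole,

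$$|x_v|\le\sum_{\text{edges }ua\text{ leaving the hole}}|x_a| . \tag{11}$$

On tree components $x_n$ vanishes. Hence the entries of $x_n$ are tight. Along a subsequence we obtain a local limit $(T,x)$ with $H_rx=0$ and $\mathbb E[q_ox_o^2]=1$, vanishing on finite trees.

Let $V_u$ be the volume of the hole containing $u$, with $V_u=0$ at anchors. For $1\le p<2$, (11) and mass transport give

$$\mathbb E[d_o|x_o|^p;\ o\text{ is not an anchor}]\le\mathbb E\Big[\sum_{u\sim o}V_u^2|x_o|^p;\ o\text{ is an anchor}\Big].$$

The right side is finite by Hölder's inequality and Proposition 1(a). So $\mathbb E[d_o|x_o|^p]<\infty$.

**Step 2: the limit is a factor.** The field $x^\perp=x-\mathbb E[x\mid T]$ solves the same equation, and $\mathbb E[q_o(x_o^\perp)^2]\le1$. Set

$$S_M=\{v:\ d_v>M\text{ or }V_v>M\},\qquad \chi=\min\{1,\mathrm{dist}_Q(\cdot,S_M)/L\}.$$

By (11), $y=\chi x^\perp$ is square-integrable, and $\mathbb E[y_o\mid T]=0$. The restriction of $H_r-\varepsilon_0Q$ to nodes of degree at most $M$ is admissible, and it is nonnegative by (9). Proposition 2 and the mass-transport version of (10) yield

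$$\varepsilon_0\,\mathbb E[q_o\chi_o^2(x_o^\perp)^2]\le\mathbb E[y_o(H_ry)_o]\le r_1/L^2 .$$

Let $M\to\infty$, so that $\chi\to1$, and then let $L\to\infty$. We find that $x^\perp$ vanishes at anchors, and hence everywhere by (11). Proposition 3 now shows that either $r=\zeta$ and $x$ is a nonzero multiple of $X$, or $r=1$.

**Step 3: $r=1$ is impossible.** In this case $x$ is a nonzero constant on infinite trees, say positive. So $x_n$ has $o(n)$ negative entries. The off-diagonal entries of $H_{r_n}$ are nonpositive, so the negative part of $x_n$ has nonpositive energy. It vanishes by Proposition 1(b).

The support $U$ of $x_n\ge0$ is then a union of components, and $H_{r_n}\succeq0$ on $U$ by the Perron–Frobenius theorem. On the other hand, if $e(U)$ is the number of edges in $U$,

$$H_{r_n}[1_U]=(r_n-1)\big((r_n+1)|U|-2e(U)\big).$$

Let $\varrho$ be the probability that a branch is infinite, and put $t=c\varrho\theta$. Then

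$$\liminf\frac{2e(U)}n\ge\mathbb E[t(1+e^{-t})]>2\,\mathbb E[1-e^{-t}]=\lim\frac{2|U|}n .$$

Thus $H_{r_n}[1_U]<0$ for large $n$, a contradiction.

The events $\mathcal A_n$ in Proposition 2 are arbitrary. Taking them to be failure events proves (ii), and proves the convergence in (iii) for any null vector with $r\in(1,r_1]$. The kernel is one-dimensional: two $Q$-orthogonal null vectors would converge to nonzero multiples of $X$, while uniform integrability would preserve their orthogonality.

**Step 4: a zero exists.** By Proposition 1(b), w.h.p. $H_r$ is positive definite on every component but the largest, for $1<r\le r_1$. The Laplacian $H_1$ of the largest component has a simple zero eigenvalue. So $\nu_2(r)>0$ immediately to the right of $1$. It remains to show that $\nu_2(r)<0$ w.h.p., for each fixed $r$ slightly above $\zeta$.

From (4),

$$\frac{g_{v\to u}}{1-g_{u\to v}g_{v\to u}}=\frac r{r^2-1+\kappa_v}. \tag{12}$$

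At $r=\zeta$, this implies

$$\frac{j_{u\to o}}{\zeta^2-1+\kappa_o}=\frac{g_{o\to u}}\zeta\cdot\frac{\kappa_{u\to o}}{\zeta^2-1+\kappa_u}\le\frac1{\zeta^2}\cdot\frac{\kappa_{u\to o}}{\zeta^2-1+\kappa_u}.$$

The inequality is strict when both sides of the edge are infinite. Sum over $u\sim o$, and use mass transport, (6) and $\sum_{v\sim u}\kappa_{u\to v}=(d_u-1)\kappa_u$. This gives $\zeta^2\mathbb EX_o^2<\mathbb E[(d_o-1)X_o^2]$. Consequently

$$\mathbb E[X_o(H_rX)_o]=(r-\zeta)\,\mathbb E\Big[\Big(r-\frac{d_o-1}\zeta\Big)X_o^2\Big]<0$$

for $r$ slightly above $\zeta$.

Since $\mathbb E[d_oX_o^2]\le c$, the same holds for a bounded local approximation $f$ of $X$ that is odd in the labels. The energy of $|f|$ is no larger, and the cross term between $f$ and $|f|$ vanishes by parity. By local convergence, $H_r$ is w.h.p. negative definite on the span of $f$ and $|f|$. So $\nu_2(r)<0$. Together with (ii), this proves (i). ∎

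## 4 Concluding Remarks

In the two-class model, the tuning of [1] removes the dependence on the tail of the degree distribution. The weights affect the accuracy through the conductances (4). They affect neither the limit of $\hat\zeta$ nor, once (3) holds, the validity of the method.

The results have three limitations. First, local convergence allows $o(n)$ exceptional entries, whose Euclidean norm we do not control. This is why Theorem 2 uses signs and not *k-means*. Second, we give no rate, and we do not exclude several real eigenvalues of $B$ within $o(1)$ of $\zeta$. Their null vectors would all have the same limit. Third, the number of classes is known and equal to two. The multi-class algorithm of [1] would also require counting the negative eigenvalues between successive crossings.

# Supplementary material

## A Transfer operator and proof of Proposition 3

Let $r>1$ and $\tau=r^2-1$. For functions on directed edges, define

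$$(\mathcal L\phi)_{u\to v}=g_{u\to v}\sum_{w\sim u,\,w\neq v}\phi_{w\to u},\qquad \langle\phi,\psi\rangle=\mathbb E\sum_{u\sim o}\frac{\phi_{u\to o}\,\psi_{o\to u}}{1-g_{u\to o}g_{o\to u}} .$$

Then $\mathcal Lj=rj$, and the denominators are at least $1-r^{-2}$. By (12) and mass transport,

$$\langle\phi,\mathcal L\psi\rangle=\mathbb E\Big[\frac r{\tau+\kappa_o}\sum_{u\ne u'}\phi_{u\to o}\psi_{u'\to o}\Big]=\langle\mathcal L\phi,\psi\rangle \tag{A.1}$$

whenever $|\phi|\le Kj$ and $\psi$ is integrable. These identities hold for any solution of (4) that is jointly unimodular with $T$.

Dong and McKenzie [9] study an operator of this kind for $r\ge\sqrt c$, where the bound $g\le1/r$ provides contraction. Inside the bulk we need a different argument.

In the rest of this section, $1<r<\sqrt{c\Phi}$ and $j$ is the largest solution. A *branch function* is a factor $f_{u\to v}$ that depends only on $T_{u\to v}$. We write $j,\kappa,\theta,\sigma$ for the values at the root of a branch. Put

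$$\varphi(s)=\mathbb E^*\frac{\kappa}{\tau+s+\kappa}\quad(0\le s\le1),\qquad \ell_0(f)=\mathbb E^*[f\varphi(j)],\qquad \ell_1(f)=\mathbb E^*[\sigma f\varphi(j)].$$

The function $\varphi$ is smooth and positive.

**Lemma 2.** *On branch functions with $|f|\le Kj$, we have $\ell_0\mathcal L=r\ell_0$ and $\ell_1\mathcal L=(r/\zeta)\ell_1$. If $\ell_0(f)=\ell_1(f)=0$, then $\mathcal L^kf\to0$ in $L^{p'}(\mathbb P^*)$ for some $p'>2$.*

*Proof.* Let $\bar j$ be an independent copy of $j$, and put

$$W_s=\frac{c\theta\bar j}{\tau+s+\kappa+\bar j}.$$

Mecke's formula for the Poisson process of children gives $\mathbb E^*W_s=\varphi(s)$. Hence

$$(\mathsf M\psi)(s)=\mathbb E^*\big[W_s\,\psi(J_r(s+\kappa))\big]/\varphi(s)$$

is a Markov kernel on $[0,1]$. A direct calculation gives

$$\frac{\varphi(J_r(t))}{r^2+t}=\mathbb E^*\frac{\bar j}{\tau+t+\bar j}.$$

Applying Mecke's formula again,

$$\mathbb E^*[(\mathcal Lf)\,(\varphi\psi)(j)]=r\,\mathbb E^*[f\,(\varphi\,\mathsf M\psi)(j)]. \tag{A.2}$$

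With $\sigma$ inserted in both expectations, the factor $r$ becomes $r/\zeta$. Taking $\psi=1$ proves the first assertion.

*Contraction of $\mathsf M$.* Use the coordinate $u(s)=1/(\tau+s)$, and put

$$Y=\frac{\tau+s}{\tau+s+\kappa},\qquad Z=\frac{\tau+s}{\tau+s+\kappa+\bar j}.$$

Both lie in $(0,1]$. The next state of the chain has coordinate $r^{-2}(1+uY)$, whose derivative in $u$ is $r^{-2}Y^2$. Also $\partial_u\log W_s=Z/u$.

Let $\psi$ be smooth and 1-Lipschitz in $u$. Let $\mathbb E_s$ be the expectation tilted by $W_s$, and put $\Psi=\psi(J_r(s+\kappa))$. Since $|\Psi-\psi(J_r(s))|\le r^{-2}u(1-Y)$,

$$|\partial_u\mathsf M\psi|\le r^{-2}\mathbb E_sY^2+u^{-1}|\operatorname{Cov}_s(\Psi,Z)|\le r^{-2}\,\mathbb E_s[Y^2+1-Y]\le r^{-2}.$$

Thus $\mathsf M^k\psi$ is within $Kr^{-2k}$ of a constant.

Suppose that $\ell_0(f)=\ell_1(f)=0$, and let $f_k=\mathcal L^kf$. By (A.2), for every $C^1$ function $\psi$,

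$$|\mathbb E^*[f_k\psi(j)]|+|\mathbb E^*[\sigma f_k\psi(j)]|\le Kr^{-k}\|\psi\|_{C^1}. \tag{A.3}$$

*Second moment.* Put $\|f\|^2=\mathbb E^*[f^2\varphi(j)]$, and expand the square of the sum over children in $\|f_{k+1}\|^2$. Since $g=(1-j)/r$, the diagonal terms give at most $\lambda\|f_k\|^2$ by (A.2), where

$$\lambda=\max_s\mathbb E_s[1-J_r(s+\kappa)]<1.$$

With two independent branches $T_1,T_2$, the off-diagonal terms equal

$$c^2\,\mathbb E^*\big[f_k(T_1)f_k(T_2)(1+\sigma_1\sigma_2\zeta^{-2})\,\Gamma(j_1+j_2)\big],\qquad \Gamma(t)=\mathbb E^*\frac{r^2\theta^2\varphi(J_r(t+\kappa))}{(r^2+t+\kappa)^2}.$$

Given $\theta$, the sum $\kappa$ dominates a fixed multiple of a Poisson variable with mean proportional to $\theta$. Hence $\theta^2\,\mathbb E^*[(1+\kappa)^{-2}\mid\theta]$ is bounded. So $\Gamma$ is $C^1$ on $[0,2]$, with no further moment assumption on $\theta$.

Applying (A.3) in the variable $T_1$ gives

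$$\|f_{k+1}\|^2\le\lambda\|f_k\|^2+Kr^{-k}\|f_k\|.$$

Therefore $\|f_k\|$ decays exponentially. Since also $|f_k|\le Kr^k$, interpolation proves the lemma. ∎

*Proof of Proposition 3.* Let $h$ be an edge factor lying in every $L^p$ with $p<2$, and suppose that $\mathcal Lh=zh$ for some $z\ge1$. We first establish two facts about $h$.

By (A.1), $\langle f,h\rangle=z^{-k}\langle\mathcal L^kf,h\rangle$. Lemma 2 and Hölder's inequality show that, on branch functions bounded by a multiple of $j$,

$$\langle\cdot,h\rangle=a_0\ell_0+a_1\ell_1,\qquad (z-r)a_0=(z-r/\zeta)a_1=0. \tag{A.4}$$

Next suppose that $a_0=a_1=0$. Let $\phi$ be $j$ times a bounded function of a finite neighborhood of the edge. For large $k$, $\mathcal L^k\phi$ is a branch function, so $\langle\phi,h\rangle=0$. As $h$ is a factor, it follows that

$$j_{u\to v}\,h_{v\to u}=0\quad\text{on every edge}. \tag{A.5}$$

Now let $x$ be as in the proposition, with $r>1$. Its fields (5) satisfy $\mathcal Lh=h$. So $a_0=0$, and $a_1=0$ unless $r=\zeta$.

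If $a_1=0$, then (A.5) shows that both fields vanish on each edge with two infinite sides. Since $g_{u\to v}g_{v\to u}<1$, $x$ vanishes at the endpoints of these edges. The rest of an infinite tree consists of finite branches attached to such endpoints. On these, (5) gives $x_u=g_{u\to v}x_v$ toward the attachment, so $x=0$.

The linear map $x\mapsto a_1$ is therefore injective. With Lemma 1, this proves the proposition for $r>1$.

For $r=1$, multiply the equation by $\tanh x_o$ and use mass transport:

$$\mathbb E\sum_{u\sim o}(x_o-x_u)(\tanh x_o-\tanh x_u)=0.$$

So $x$ is constant on each tree. Take $j$ and $\mathcal L$ at any parameter $s\in(1,\sqrt{c\Phi})$, and put $h=(x-a)j$. Then $\mathcal Lh=sh$, so $a_1=0$ in (A.4). Choose the constant $a$ so that $\langle j,h\rangle=0$, which gives $a_0=0$. By (A.5), $x=a$ on infinite trees. ∎

## B Proof of Proposition 1

### B.1 Continuity of the conductances

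**Lemma 3.** *Let $1<r<\sqrt{c\Phi}$. If finite graphs $G_n$ converge locally to $T$, then $(G_n,j)$ converges locally to $(T,j)$.*

*Proof.* A subsequential limit $\tilde j$ solves (4) on $T$, so $\delta=j-\tilde j\ge0$. Use tildes for the objects built from $\tilde j$. Subtracting the two recursions gives $\tilde{\mathcal L}\delta=\delta/g$. Also $\tilde{\mathcal L}\tilde j=r\tilde j$. Since $1/g>r$ wherever $\delta>0$, (A.1) implies

$$\delta_{u\to v}\,\tilde j_{v\to u}=0\quad\text{on every edge}.$$

Suppose that $\tilde j\not\equiv0$ on a tree. Following positive values backward, we find an end such that $\tilde j>0$ on all edges pointing away from it. Then $\tilde j=j$ on all edges pointing toward it. In particular, $\tilde j>0$ on the edges pointing away from any other end. Repeating the argument gives $\tilde j=j$ on every edge pointing toward some end. The recursion then gives equality everywhere.

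It remains to show that the event $\mathcal Z=\{\tilde j\equiv0,\ T\text{ infinite}\}$ is null. We use a lower bound of Alon–Boppana type; compare [17]. Suppose that $\mathbb P(\mathcal Z)>0$.

Delete the nodes of degree above $\Delta$, with $\Delta$ so large that the remaining branches have mean offspring $\gamma>r^2$. Let $W_{u\to v}$ be the limit of $\gamma^{-k}$ times the size of generation $k$ of such a branch. It is square-integrable and positive on survival. The field $z_v=\gamma^{-1}\sum_uW_{u\to v}$ solves $H_\gamma z=0$ on the truncated forest. Using $z_o=W_{o\to u}+W_{u\to o}/\gamma$ and mass transport,

$$\frac{d}{ds}\mathbb E[z_o(H_sz)_o;\mathcal Z]\Big|_{s=\gamma}=(1-\gamma^{-2})\,\mathbb E\Big[\sum_{u\sim o}W_{u\to o}W_{o\to u};\mathcal Z\Big]>0 .$$

The inequality holds because almost every infinite tree contains an edge on which both factors are positive. So $z1_{\mathcal Z}$ has negative energy for some $s\in(r^2,\gamma)$.

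Put $b=1-r^2/s$. Approximate $z1_{\mathcal Z}$ in $L^2$ by bounded continuous local functions that vanish unless $\tilde j<b$ on all edges at the root. For large $n$, we obtain an induced subgraph of $G_n$ on which $j<b$ and whose matrix $H_s$ has a negative eigenvalue.

By the Ihara–Bass formula, the non-backtracking spectral radius of this subgraph exceeds $s$. Since $J_r(st)\ge t$ for $t\le b$, a Perron vector scaled to have maximum $b$ is a subsolution of (4). This contradicts $j<b$. ∎

### B.2 Exits and holes

The derivative of a supercritical offspring generating function at the extinction probability is less than one. For branches, this reads $c\,\mathbb E[\theta^2e^{-c\varrho\theta}]<1$. We can therefore fix $\varrho'<\varrho$, $t>0$ and $\Lambda<\infty$ such that

$$\mu:=c\big(1-e^t(1-\varrho'+\varrho'e^{-\Lambda})\big)>0,\qquad c\,e^{2t}\,\mathbb E[\theta^2e^{-\mu\theta}]<1. \tag{B.1}$$

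Then fix $\eta_0>0$ and $\Theta<\infty$ with $\mathbb P^*(j'>\eta_0,\ \theta<\Theta)>\varrho'$.

An *exit* of a set $S$ is an edge $u\to v$ with $u\notin S$, $v\in S$ and $j'_{u\to v}>\eta_0$. Let ${\rm ex}(S)$ be the number of exits. We write $d(S)$, $\omega(S)$ and $\theta(S)$ for sums over $S$.

**Lemma 4.** *There is $\eta_1>0$ such that, in any graph, a finite connected set with ${\rm ex}(S)\ge\max\{2,t|S|/(2\Lambda)\}$ has $\omega(S)\ge\eta_1{\rm ex}(S)$.*

*Proof.* Take an integer $\ell\ge4\Lambda/t$. Call an exit lonely if no other exit enters within distance $2\ell$ of it, measured inside $S$. The balls of radius $\ell$ around the entry nodes of lonely exits are disjoint, and each has at least $\ell$ nodes. So at most half of the exits are lonely.

A node with $m\ge2$ exits has $\omega_v\ge m\eta_0/2$. A node with a single exit that is not lonely receives two values of $j'$ of size at least $J_{r_2}^{\circ2\ell}(\eta_0)$. Its $\omega_v$ is at least this constant. ∎

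Choose $0<\eta<\eta_1t/(2\Lambda)$ that is not an atom of the law of $\omega_o/d_o$. Lemma 3 then gives the convergence of anchors. By Lemma 4, a finite connected set without anchors satisfies

$$\Lambda\,{\rm ex}(S)\le\Lambda+t\,d(S)/2. \tag{B.2}$$

Fix $m$ and consider $\mathbb E\sum_Se^{t\,d(S)-\Lambda{\rm ex}(S)}$, summed over the finite subtrees of $T$ that contain $o$ and have at most $m$ leaves. By Mecke's formula, a non-root node with $i$ children in $S$ contributes at most

$$e^{t(i+1)}\,\mathbb E^*[(c\theta)^ie^{-\mu\theta}].$$

This is finite for every $i$, as is the root's contribution. It is less than one for $i=1$, by (B.1). Up to subdivision of edges there are finitely many shapes, so the sum is finite.

Expand $V_o^m$ as a sum over $m$-tuples of nodes in the hole, and let $S$ be the subtree spanned by the tuple and the root. A given $S$ contributes at most $d(S)^m$. By (B.2), this is at most $Ke^{t\,d(S)-\Lambda{\rm ex}(S)}$. Hence $\mathbb EV_o^m<\infty$, proving part (a).

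### B.3 Cycles are paid for by exits

**Lemma 5.** *For every $\delta>0$ there is $\varepsilon>0$ such that, w.h.p., every set $S$ of at most $\varepsilon n$ nodes of $\mathcal G$ satisfies*

$$e(S)\le|S|+\delta\,\omega(S). \tag{B.3}$$

*Proof.* A minimal counterexample is connected, has minimum internal degree at least two, and has excess $k=e(S)-|S|\ge1$. Degrees are uniformly integrable. So, for any prescribed $\varepsilon'>0$, taking $\varepsilon$ small ensures $k\le\varepsilon'n$.

Call $u\notin S$ useful if $\theta_u<\Theta$ and $J_{r_2}(\kappa'_u)>\eta_0$, with $\kappa'_u$ computed in $\mathcal G\setminus S$. By monotonicity, every edge from a useful node to $S$ is an exit. Let $\mathcal E_S$ be the event that the useful nodes of each class have total weight at least $\varrho'n/2$, and that $\max_v\theta_v\le n/(2c\Theta)$.

Deleting $o(n)$ nodes does not change a local limit, and $\max_v\theta_v=o(n)$ in probability. Lemma 3 therefore shows that, for small $\varepsilon$, w.h.p. $\mathcal E_S$ holds for all $|S|\le\varepsilon n$ simultaneously.

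Given the marks, the edges between $S$ and its complement are independent of the edges inside $S$ and of $\mathcal G\setminus S$. So on $\mathcal E_S$, the conditional mean of $e^{-\Lambda{\rm ex}(S)}$ is at most $e^{-\mu\theta(S)}$.

We now count connected subgraphs with $s$ nodes, $m=s+k$ edges and degrees $m_i\ge2$. At most $2^mm!/\prod m_i!$ graphs have these degrees. The average over labels of the product of the $C_{\sigma_u\sigma_v}$ is at most $2^{k+1}c^m$, as one sees by choosing a spanning tree. For $0<z<\mu$, put

$$\Psi(z)=\mathbb E\big[e^{t-\mu\theta}(e^{z\theta}-1-z\theta)\big].$$

By (B.1), $\lambda=2c\Psi(z)/z^2<1$ for small $z$. Summing over all such subgraphs of excess $k$, with node set $S$,

$$\begin{aligned}\mathbb E\sum e^{t|S|-\Lambda{\rm ex}(S)}1_{\mathcal E_S}&\le\sum_s\frac{n^s}{s!}\,2^{k+1}\Big(\frac{2c}{nz^2}\Big)^{s+k}(s+k)!\,\Psi(z)^s\\&\le\frac{2\,k!}{(1-\lambda)^{k+1}}\Big(\frac{4c}{nz^2}\Big)^k\le\Big(\frac{K_1k}n\Big)^k .\end{aligned}$$

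Here $K_1$ does not depend on $\varepsilon'$. If $K_1\varepsilon'\le1/4$, then $\sum_{1\le k\le\varepsilon'n}(K_1k/n)^{k/2}\to0$. By Markov's inequality, w.h.p. every minimal counterexample satisfies

$$\Lambda\,{\rm ex}(S)\ge t|S|+\frac k2\log\frac1{K_1\varepsilon'} .$$

For small $\varepsilon'$, Lemma 4 gives $\omega(S)\ge k/\delta$, a contradiction. ∎

### B.4 A sum of squares

Let $\varepsilon_1=(1-r_1^2/r_2^2)/2$ and $\delta=\varepsilon_1/(4r_1^2)$. Suppose that (B.3) holds for all subsets of the support $S$ of $x$. This is automatic on a tree, and it follows from Lemma 5 on $\mathcal G$.

By the max-flow min-cut theorem, as in Hakimi's orientation criterion [18], each edge inside $S$ can be split between its endpoints so that

$$o_{vu},o_{uv}\ge0,\qquad o_{vu}+o_{uv}=1,\qquad\sum_uo_{vu}\le1+\delta\omega_v\quad(v\in S).$$

Assign each edge leaving $S$ entirely to its outer endpoint.

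Define $a_{vu}$ by $J_r(a_{vu})=j'_{v\to u}/2$. Then $a_{vu}\le r^2$ and $a_{vu}\le r^2\kappa'_{v\to u}/(2r_2^2)$. With $a=a_{vu}$ and $\tau=r^2-1$,

$$x_u^2+x_v^2-2rx_ux_v=(r^2+a)\Big(x_v-\frac{r\,x_u}{r^2+a}\Big)^2-(\tau+a)x_v^2+\tfrac12j'_{v\to u}x_u^2. \tag{B.4}$$

The form $H_r[x]$ is $\tau\|x\|^2$ plus the sum of the left side over all edges. On each edge, use (B.4) with weight $o_{vu}$ and its mirror image with weight $o_{uv}$. Apart from the squares, the coefficient of $x_v^2$ is

$$\tau+\tfrac12\kappa'_v-\sum_uo_{vu}\beta_{vu},\qquad\beta_{vu}=\tau+a_{vu}+\tfrac12j'_{u\to v}.$$

We have both $\beta_{vu}\le\tau+\frac12\kappa'_v-\varepsilon_1\omega_v$ and $\beta_{vu}\le2r_1^2$. So this coefficient is at least $\varepsilon_1\omega_v/2$.

It follows that $\sum_{\text{anchors}}d_vx_v^2\le KH_r[x]$. The ratios $r/(r^2+a)$ lie in $[1/(2r_1),1]$. Hence, on an edge incident to an anchor, either square in (B.4) controls the value at the other endpoint. This proves (9).

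Finally, suppose that $r>1$ and $H_r[x]=0$. The vanishing squares force the support of $x$ to be a union of components, and $\omega=0$ on them. By (B.3), each has at most one cycle, so its non-backtracking spectral radius is at most one. By the Ihara–Bass formula, $H_r$ is positive definite there. Thus $x=0$, proving part (b). ∎

## C Proof of Proposition 2

A *local matrix* is a rule assigning to each multigraph a symmetric matrix $P$, supported on the diagonal and the edges. For some $R_1$ and $\Delta$, the entry $P_{uv}$ depends only on the $R_1$-balls around $u$ and $v$ and the degrees of their nodes. It vanishes unless these balls are trees with all degrees at most $\Delta$.

**Lemma 6.** *Let $\delta,p>0$, and let $P$ be a local matrix with $P\succeq-\delta I$ on every tree. There are $\delta'>0$ and finitely many sets $V_{\mathsf t}$, each defined by a local condition on the marked graph, with the following property. For large $n$, with probability at least $1-p$,*

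$$y\in[-1,1]^n,\quad\max_{\mathsf t}\Big|\sum_{u\in V_{\mathsf t}}y_u\Big|\le\delta'n\qquad\Longrightarrow\qquad y^{\mathsf T}Py\ge-4\delta n .$$

*Proof.* Rescale so that $\|P\|\le1$ on all multigraphs. Delete the nodes whose weight exceeds a large constant that is not an atom of the weight distribution. W.h.p. this changes $y^{\mathsf T}Py$ by at most $\delta n/2$.

Up to $o(n)$ nodes and edges, the remaining graph can be coupled with the following multigraph $G$, taken at $N=n$. Its nodes form a Poisson process with intensity $N\pi$, where $\pi$ is the restricted law of the marks. Distinct nodes are joined by a Poisson number of edges, with mean $k_{uv}/N$, where $k_{uv}=\theta_u\theta_vC_{\sigma_u\sigma_v}$ is bounded. This model is defined for every real $N>0$.

**Step 1: few outliers.** We use the polynomial method of Chen, Garza-Vargas, Tropp and van Handel [19]; see also [20] for regular block models. Let $\psi$ be a polynomial of degree $q\ge1$, bounded by one on $[-1,1]$. Put

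$$\mathsf f(1/N)=N^{-1}\,\mathbb E\operatorname{tr}\psi(P).$$

Then $|\mathsf f|\le1$ on $(0,\infty)$.

Expand the trace into closed walks. For a walk of nonzero weight, let $U$ be its $R_1$-neighborhood, and let $\Gamma$ be the connected multigraph formed by $U$ and all edges meeting it. It determines the weight and has at most $Kq$ edges. There are at most $e^{Kq^2}$ such patterns. A pattern with $v$ nodes and $e$ edges contributes to $\mathsf f(z)$ a coefficient of size at most $K^q$, times

$$z^{e-v+1}\int\prod_{ab\in\Gamma}k_{ab}\ \exp\Big(-z\sum_{\{a,b\}\cap U\neq\emptyset}k_{ab}-\int\frac{1-e^{-z\sum_{a\in U}k_{aw}}}z\,\pi(dw)\Big)\,d\pi^{\otimes v}.$$

The first sum is over pairs of nodes of $\Gamma$. Thus $\mathsf f$ is entire, and $|\mathsf f(z)|\le e^{Kq^2}$ for $|z|\le1/q$.

A Taylor polynomial of degree $Kq^2$ therefore approximates $\mathsf f$ and its derivative within one on $[0,1/(2q)]$. Markov's polynomial inequality gives $|\mathsf f'|\le Kq^5$ on that interval. Together with $|\mathsf f|\le1$, this yields

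$$|\mathsf f(1/N)-\mathsf f(0)|\le Kq^5/N\qquad(N>0).$$

The value $\mathsf f(0)$ is the integral of $\psi$ against the expected spectral measure of the limiting forest. That measure is supported in $[-\delta,1]$.

Take a smooth nonnegative function equal to one below $-2\delta$ and to zero above $-\delta$. Its Chebyshev coefficients decay faster than any power. Summing the last estimate gives

$$\mathbb E\operatorname{tr}\Pi\le K, \tag{C.1}$$

where $\Pi$ is the spectral projection of $P$ onto $(-\infty,-2\delta)$.

**Step 2: bounded total influence.** Let $F=(-P-2\delta I)_+$, so that $P\succeq-2\delta I-F$. Norms of matrices below are Frobenius norms. By (C.1), $\mathbb E\|F\|^2\le K$.

For an edge $e$, write $\nabla_eF=F(G)-F(G-e)$. The function defining $F$ is 1-Lipschitz and vanishes above $-2\delta$. Expanding in eigenbases of $P(G)$ and $P(G-e)$ gives

$$\|\nabla_eF\|^2\le\|\Pi(G)\nabla_eP\|^2+\|\nabla_eP\,\Pi(G-e)\|^2 .$$

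The matrix $(\nabla_eP)^2$ is at most four times the projection onto its nonzero rows. An edge can affect row $u$ only if it is reached from $u$ by a path of bounded length through nodes of bounded degree. So only $O(1)$ edge deletions affect a given row. The insertions that affect it have total intensity $O(|V(G)|/N)$.

Apply Mecke's formula to the second term, and use (C.1) and the Poisson tail of $|V(G)|$. We obtain

$$\mathbb E\sum_e\|\nabla_eF\|^2\le K. \tag{C.2}$$

Let $F_u$ be row $u$, let $\partial_Ru$ be the set of edges leaving the $R$-ball of $u$, and put

$$I_R=\mathbb E\sum_u\sum_{e\in\partial_Ru}\|\nabla_eF_u\|^2.$$

For fixed $u$, the sets $\partial_Ru$ are disjoint. So for every $R_0$, some $R\le R_0$ has $I_R\le K/R_0$.

**Step 3: equal balls give nearly equal rows.** The *type* of $u$ is its labeled $R$-ball, together with the number of edges leaving the ball at each node. Choose finitely many tree types $\mathsf t$, with limiting densities $p_{\mathsf t}>0$, that w.h.p. cover all but $N/R_0$ nodes. Let $V_{\mathsf t}$ be the nodes of type $\mathsf t$. Since $R$ may depend on $N$, the sets in the lemma include those for all $R\le R_0$.

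Let $u,u'\in V_{\mathsf t}$ have disjoint, nonadjacent balls. Let $Y_{uu'}$ be $F_u-F_{u'}$ restricted to the nodes outside both balls. Condition on all marks, on the two balls with their numbers of outgoing edges, and on the graph outside them.

The far endpoints of the outgoing edges are then independent. An edge from $a$ ends at $w$ with probability proportional to $\theta_wC_{\sigma_a\sigma_w}$, which does not involve $\theta_a$. Exchanging the two balls therefore preserves the conditional law of the unmarked multigraph. So $Y_{uu'}$ has conditional mean zero. By the Efron–Stein inequality, its conditional mean square is at most the conditional mean of

$$2\sum_{e\in\partial_Ru\,\cup\,\partial_Ru'}\big(\|\nabla_eF_u\|^2+\|\nabla_eF_{u'}\|^2\big). \tag{C.3}$$

Summing over such pairs, set

$$\Sigma=\sum_{\mathsf t}\frac1{\max\{|V_{\mathsf t}|,\,p_{\mathsf t}N/2\}}\sum_{u,u'\in V_{\mathsf t}}\|Y_{uu'}\|^2 .$$

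Resampling the endpoints changes $|V_{\mathsf t}|$ by $O(1)$, so it changes each denominator by a factor $1+o(1)$. The terms of (C.3) that pair a row with its own boundary contribute at most $4I_R+o(1)$ to $\mathbb E\Sigma$. The other terms contribute $O(1/N)$ by (C.2), since an edge lies in $\partial_Ru'$ for boundedly many $u'\in V_{\mathsf t}$. Hence $\mathbb E\Sigma\le K/R_0+o(1)$.

For $y$ as in the lemma, write

$$\sum_{u\in V_{\mathsf t}}y_u\,F_u\!\cdot y=\frac1{|V_{\mathsf t}|}\sum_{u,u'\in V_{\mathsf t}}y_u\,(F_u-F_{u'})\cdot y+\frac{\sum_{u\in V_{\mathsf t}}y_u}{|V_{\mathsf t}|}\sum_{u'\in V_{\mathsf t}}F_{u'}\!\cdot y .$$

Pairs with touching balls, and coordinates inside the two balls, contribute $o(N)\|F\|$. Apply Cauchy–Schwarz to the remaining terms and to the uncovered rows. W.h.p., uniformly in $y$,

$$N^{-1}y^{\mathsf T}Fy\le2\sqrt\Sigma+\big(2R_0^{-1/2}+K_{R_0}\delta'+o(1)\big)\|F\| .$$

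Choose $R_0$ large and then $\delta'$ small. By Markov's inequality, the right side is at most $\delta$ with probability at least $1-p/2$. Since $P\succeq-2\delta I-F$, the lemma follows. ∎

*Proof of Proposition 2.* There are countably many pairs $(P,\delta)$ as in Lemma 6 with rational entries and rational $\delta$. Assign them failure probabilities whose sum is less than $\frac12\inf_n\mathbb P(\mathcal A_n)$. We can then choose $\mathcal G_n\in\mathcal A_n$ converging locally to $T$ and satisfying each conclusion of the lemma for all large $n$.

Let $y$ and $P$ be as in the proposition. The form $\mathbb E[y_o(Py)_o]$ is continuous in $L^2$. After truncating, recentering given $T$, and scaling, we may assume that $|y|\le1$. Approximation by continuous local functions and a diagonal argument realize $y$ as the local limit of vectors $y_n\in[-1,1]^n$. Since $\mathbb E[y_o\mid T]=0$, their sums over each $V_{\mathsf t}$ are $o(n)$.

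It remains to approximate $P$. Fix a rational $\delta>0$ and a large integer $\ell$. Approximate the entries of $P$ in probability by rational local entries, keeping their uniform bound and the degree restriction. Then erase the row and column of a node in either of two cases:

- the approximation, restricted to the $2\ell$-ball of that node, has an eigenvalue below $-\delta/2$;
- the neighborhood needed for this test is not a tree, or contains a degree above a large $\Delta$.

This defines a local matrix $P'$. Since $P\succeq0$, the probability of erasure can be made arbitrarily small. So we can ensure $|\mathbb E[y_o((P-P')y)_o]|\le\delta$.

On any rooted tree, cutting the edges in one residue class of depths modulo $\ell$ leaves pieces of diameter at most $2\ell$. On each piece, $P'\succeq-(\delta/2)I$. Averaging over the residue classes gives

$$P'\succeq-(\delta/2+K/\ell)I\succeq-\delta I,$$

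where $K$ depends only on $P$.

Lemma 6 applied to $P'$ yields $\mathbb E[y_o(Py)_o]\ge-5\delta$. Letting $\delta\to0$ completes the proof. ∎
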